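# Optimal Worst-Case Update Rates for Sample-and-Hold Safety with Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safeguarding controller can be adjusted to remain exactly safe under fast sample-and-hold, provided $\|\mathcal L_gh\|\ge\mu>0$ on the boundary of the safe set. This paper determines how many control updates this requires in the worst case. We consider control-affine systems of any dimension, with a linear barrier condition and given bounds on the speed, the adjustment, and the Lipschitz constants of $\mathcal L_gh$ and the nominal controller. Within this class we find the optimal update rate, up to absolute factors, for periodic, nonuniform time-triggered, and event-triggered sampling. As $\mu\to0$ with the other constants fixed, these rates have orders $\mu^{-1}$, $\mu^{-2/3}$ and $\mu^{-1/2}$. In this limit, the sampling period of Bahati, Ong and Ames can be lengthened by exactly the factor $\pi+2$, and their trigger law has a worst-case rate of suboptimal order. The lower bounds hold even for controllers that know the model exactly.

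## I. Introduction

A digital controller changes its input only at isolated instants, whereas a safety constraint must hold at all times. Each change costs computation, communication or actuation. A designer therefore wants to know both an update rate that suffices for safety and whether a better design could use a much lower one.

Many sufficient conditions are available. Control barrier functions (CBFs) [2] can be tightened by a margin that covers the inter-sample behavior [3], [4], or combined with approximate discrete-time models when small violations are acceptable [5]. Invariant sets for a given hold length are computed for linear systems in [6], where it is also observed that short holds can prepare the state for longer ones.

The closest work is that of Bahati, Ong and Ames [1]. Following the Input-to-State Safety approach [7], they add $\varepsilon^{-1}\mathcal L_gh^\top$ to a nominal controller. Their Theorem 3 proves safety of the original safe set for sampling periods up to, essentially,
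$$\frac{\mu}{B(\varepsilon L+M)}.\tag{1}$$
Here $B$ bounds the speed, and $L$ and $M$ are Lipschitz constants of the nominal controller and of $\mathcal L_gh$. They regard their periodic guarantees as conservative and propose a trigger law as a remedy. How conservative (1) is, and how much a trigger can save, are left open.

Event-triggered designs [8], [9] are usually certified by a minimum inter-event time. The idea of building up barrier margin in order to postpone later interventions appears in [10], [11], although [11] notes that its scheme gives no guarantee on the overall average inter-event time. Comparisons with optimal periodic control exist for stochastic and $\ell_2$-gain criteria [12], [13]. We know of no earlier matching upper and lower bounds on the update rate in the setting of [1].

This paper provides such bounds for the class of systems in Section II, for all values of its constants. For periodic sampling, (1) can be improved by at most the factor $\pi+4$, and the best factor tends to $\pi+2$ as $\mu\to0$. In the same limit, a fixed schedule of alternating short and long holds lowers the rate from order $\mu^{-1}$ to $\mu^{-2/3}$, and no fixed schedule does better on the whole class. A trigger that compares $h$ with $\|\mathcal L_gh\|$ lowers it to $\mu^{-1/2}$, and no sample-and-hold controller does better in the worst case. Both designs use the margin-building idea of [10], [11].

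*Notation:* Norms are Euclidean, and $\mathbf e(\theta)=(\cos\theta,\sin\theta)$. We write $A\asymp A'$ if $A/A'$ lies between two positive absolute constants.

## II. Safety for Sample-and-Hold Systems

This section fixes the class of systems and defines the three update rates.

### A. Systems and Update Rates

Consider
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,$$
with a nominal controller $k$, a continuously differentiable barrier function $h$, and the safe set $\mathcal C=\{h\ge0\}$. Write $b(x)=\mathcal L_gh(x)^\top$. Fix positive constants $L,M,\alpha,\mu,B,\eta$.

**Assumption 1** *(Lipschitz Data):* The functions $f,g$ are Lipschitz on $\mathbb R^n$, and $k$ is $L$-Lipschitz. On $\mathcal C$, the function $b$ is bounded and $M$-Lipschitz. •

**Assumption 2** *(Barrier Condition):* $\mathcal L_fh+b^\top k\ge-\alpha h$ on $\mathcal C$. •

**Assumption 3** *(Boundary Authority):* $\|b(x)\|\ge\mu$ whenever $h(x)=0$. •

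**Assumption 4** *(Bounded Speed):* $\|f(x)+g(x)(k(y)+v)\|\le B$ for all $x,y\in\mathcal C$ and $\|v\|\le\eta$. •

Let $\mathcal S$ be the class of all such systems, with $n$ and $m$ arbitrary. These are the hypotheses of [1, Thm. 3] with two changes: the barrier condition is linear, and the speed bound covers all adjustments of size at most $\eta$.

A *schedule* is a sequence $0=t_0<t_1<\cdots$ with no finite accumulation point. A final infinite hold is allowed. Its *rate* is $\limsup_{t\to\infty}N(t)/t$, where $N(t)=\#\{i:t_i<t\}$. An input is *admissible* on the schedule if
$$u(t)=k(x(t_i))+v_i,\qquad\|v_i\|\le\eta,\qquad t\in[t_i,t_{i+1}).$$
It is *safe* if $x(t)\in\mathcal C$ for all $t\ge0$.

**Definition 1** *(Worst-Case Rates):* A schedule is *universal* if it carries a safe admissible input for every system in $\mathcal S$ and every $x(0)\in\mathcal C$.

- $R_{\rm per}$ is the infimum of the rates of universal schedules of the form $t_i=iT$.
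- $R_{\rm time}$ is the infimum of the rates of all universal schedules.
- $R_{\rm event}$ is the supremum, over systems in $\mathcal S$ and $x(0)\in\mathcal C$, of the infimum of the rates of schedules that carry a safe admissible input. •

The last quantity lets the schedule depend on the system and the initial state, so it covers every event-triggered or self-triggered design. Clearly $R_{\rm event}\le R_{\rm time}\le R_{\rm per}$.

Our bounds involve the two frequencies
$$\omega_1=LB/\eta,\qquad\omega_2=MB/\mu.$$
The adjustment of [1] has size at least $\mu/\varepsilon$ on the boundary. With $\eta=\mu/\varepsilon$, the period (1) equals $1/(\omega_1+\omega_2)$. For $p\in\{2,3\}$, define $\tau_p>0$ and $\Omega_p$ by
$$\omega_2\tau_pe^{\alpha\tau_p}=(\omega_2/\omega_1)^{1/p},\qquad\Omega_p=\omega_1+\min\{\omega_2,1/\tau_p\}.$$

### B. Normalization

Measure $x,t,u,h$ in units of $\mu/M$, $1/\omega_2$, $\eta$ and $\eta\mu/\omega_2$, respectively. Then $M=\mu=B=\eta=1$, while $L$ and $\alpha$ become
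$$\rho=\omega_1/\omega_2,\qquad a=\alpha/\omega_2.$$
All lemmas, proofs and examples use these units, in which $\rho\,\tau_p^pe^{pa\tau_p}=1$.

As long as the state has remained in $\mathcal C$ under an admissible input, $t\mapsto b(x(t))$ is 1-Lipschitz and
$$\dot h\ge-ah+b^\top v_i-\rho(t-t_i)\|b\|.\tag{2}$$
In each safety proof we use these facts up to a putative first exit time, at which $h=0$ and $\|b\|\ge1$. We also use that $\dot h\ge-ah-\ell$ with $\ell\ge0$ implies
$$h(t)\ge e^{-a(t-s)}h(s)-\int_s^t\ell.$$

### C. Test Systems

Suppose an example satisfies the normalized assumptions, except that its speed bound is $B_0>1$. Divide $f,g$ by $B_0$ and multiply $h$ by $B_0$. This leaves $b$ unchanged and gives a member of $\mathcal S$ whose trajectories run $B_0$ times more slowly. This *slowdown* divides a lower bound on the rate by $B_0$.

Most of our examples are *planar systems*
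$$\dot\theta=1,\qquad\dot h=-a\min\{h,H\}+b(\theta)^\top(u-k(\theta)),\tag{3}$$
started at $(\theta,h)=(0,0)$. Here $H\ge0$, the curves $b$ and $k$ are bounded, and $\|b\|\ge1$. For some $\Lambda\ge1$, the curve $b$ is $\Lambda$-Lipschitz and $k$ is $\Lambda\rho$-Lipschitz.

Take $x=(\Lambda\theta,\xi h)$ as the state. Assumptions 1–3 then hold, and any speed bound $B_0>\Lambda$ holds for small $\xi>0$. Unless stated otherwise, $H=0$ and $\Lambda=1$. In that case $B_0$ can be taken arbitrarily close to 1, so the slowdown does not affect our bounds.

## III. Time-Triggered Safety

### A. Barrier Margin from Control Authority

Assumption 3 gives no authority in the interior of $\mathcal C$. However, a trajectory must acquire some margin in order to lose authority.

**Lemma 1** *(Margin at Reduced Authority):* If $x\in\mathcal C$ and $\beta=\|b(x)\|\in[1/2,1]$, then $h(x)\ge(1-\beta)/4$.

*Proof.* Let $w=b(x)/\beta$. Assumption 4 with $v=\pm w$ gives $\|g(y)w\|\le1$ on $\mathcal C$. Follow $\dot y=-g(y)w$ from $x$. While $y(s)$ remains in $\mathcal C$ we have $\|b(y(s))\|\le\beta+s$, so $h$ cannot vanish before time $1-\beta$. Until then $\frac{d}{ds}h(y(s))\le-(\beta-s)$. Hence
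$$h(x)\ge\int_0^{1-\beta}(\beta-s)\,ds=\frac{(1-\beta)(3\beta-1)}2\ge\frac{1-\beta}4.\qquad\blacksquare$$

We call a hold with $v_i=b(x(t_i))/\|b(x(t_i))\|$ a *push*, and a hold with $v_i=0$ a *coast*.

**Lemma 2** *(Margin from a Push):* Let $\rho\le1/2$. A push of length $1/4$ from a state in $\mathcal C$ with $\beta=\|b\|\ge1/2$ stays in $\mathcal C$ and ends with $h\ge e^{-a/4}\beta/16$.

*Proof.* During the push, $b$ changes by at most $1/4\le\beta/2$. Thus $b^\top v_i\ge\beta/2$ and $\|b\|\le3\beta/2$. By (2), $\dot h\ge-ah+\beta/4$, which gives both claims. ∎

### B. Periodic Sampling

**Theorem 1** *(Periodic Rate):* For the class $\mathcal S$ defined by Assumptions 1–4,
$$\max\Big\{\frac{\omega_1}2,\frac{\omega_2}{\pi+2}\Big\}\le R_{\rm per}\le\omega_1+\omega_2.$$
In particular, $R_{\rm per}\ge(\omega_1+\omega_2)/(\pi+4)$.

*Proof.* The upper bound is the argument of [1] with a saturated adjustment. Let $v_i$ be the projection of $b(x(t_i))$ onto the unit ball. If $h=0$ at time $t_i+s$, then $\|b\|\ge1$, and nonexpansiveness of the projection gives $\|v_i-b/\|b\|\|\le s$. By (2),
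$$\dot h\ge\|b\|\,(1-(1+\rho)s).$$
Every period $T<1/(1+\rho)$ is therefore safe.

For the first lower bound, take (3) with $b=1$ and $k(\theta)=\rho\theta$, saturated at $\pm3$. A safe admissible first hold has $h(t)\le t-\rho t^2/2$, so it lasts at most $2/\rho$.

For the second, take $k=\rho b$ and
$$b(\theta)=\begin{cases}\mathbf e(\theta),&0\le\theta\le\pi,\\(-1,\ \pi-\theta),&\pi\le\theta\le\pi+2,\end{cases}\tag{4}$$
extended by constants. Suppose a constant input $u\in\mathbb R^2$ is safe on $[0,\pi+2]$. Then $\dot h(0)\ge0$ forces $u_1\ge\rho$. Since $\int_0^{\pi+2}b=(-2,0)$,
$$h(\pi+2)=-2u_1-\rho\int_0^{\pi+2}\|b\|^2<0,$$
a contradiction. ∎

Example (4) is asymptotically the worst one. To prove this, we aim the adjustment at the direction that $b$ will have about $\pi/2$ time units later. That direction depends on the adjustment itself, so we use Browder's fixed point theorem [14, Thm. 1]:

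> Let $X\subset\mathbb R^m$ be nonempty, compact and convex. Suppose each $K(w)\subset X$, $w\in X$, is nonempty and convex, and each set $\{w:w'\in K(w)\}$ is open in $X$. Then $w\in K(w)$ for some $w$.

**Theorem 2** *(Sharpness of $\pi+2$):* For every $T\in(0,\pi+2)$ there is $c>0$ such that $\max\{\omega_1,\alpha\}\le c\,\omega_2$ implies $R_{\rm per}\le\omega_2/T$.

*Proof.* We find, for each $x_0\in\mathcal C$, one admissible hold that stays in $\mathcal C$ for time $T<6$.

*Step 1: a direction for each curve.* Choose $\delta\in(0,1/2)$ and $\varphi\in(0,\pi/2)$ with
$$T':=\frac T{1-\delta}<\varphi+\frac\pi2+\sqrt{2+2\sin\varphi}.$$
Let $\psi(s)=\cos s$ for $|s|\le\pi/2$, and $\psi(s)=\pi/2-s$ for $s>\pi/2$. The function $\Psi(t)=\int_0^t\psi(s-\varphi)\,ds$ increases until $t=\varphi+\pi/2$. Afterwards it equals $1+\sin\varphi-(t-\varphi-\pi/2)^2/2$. So $\Psi>0$ on $(0,T']$, and $\Psi'(0)>0$. Fix $\gamma>0$ with $\Psi(t)\ge4\gamma t$ on $[0,T']$.

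We claim that every 1-Lipschitz curve $\zeta:[0,\infty)\to\mathbb R^m$ with $\|\zeta\|\ge1-\delta$ has a unit vector $w$ such that
$$\int_0^t\zeta^\top w\ge2\gamma t,\qquad0\le t\le T.\tag{5}$$
Put $\tilde\zeta(s)=\zeta((1-\delta)s)/(1-\delta)$ and $w=\tilde\zeta(\varphi)/\|\tilde\zeta(\varphi)\|$. The curve $\tilde\zeta$ is 1-Lipschitz and has norm at least 1, so its direction turns at speed at most 1. Hence $\tilde\zeta(s)^\top w\ge\cos(s-\varphi)$ up to $s=\varphi+\pi/2$. After that time, $\tilde\zeta^\top w$ decreases at speed at most 1. Thus $\tilde\zeta(s)^\top w\ge\psi(s-\varphi)$ for all $s\ge0$. Integrating and rescaling gives (5).

*Step 2: a consistent direction.* If $\beta=\|b(x_0)\|\ge12$, use a push. Then (2) gives $\dot h\ge-ah+\beta/2-9\rho\beta$, which ensures safety for $\rho<1/18$. We may therefore assume $\beta<12$, so that $\|b\|\le18$ until any exit.

Set $\sigma=\delta/1000$. For $w$ in the closed unit ball $X$, let $x_w$ be the trajectory under the constant input $k(x_0)+\sigma w$. Let $\bar b_w(t)$ be the average of $b(x_w)$ over $[0,t]$, with $\bar b_w(0)=b(x_0)$. Define
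$$J(w)=\{t\in[0,T]:\ h(x_w)\ge0\text{ and }\|b(x_w)\|\ge1-\delta\text{ on }[0,t]\},$$
$$K(w)=\{w'\in X:\ \bar b_w(t)^\top w'>\gamma\text{ for all }t\in J(w)\}.$$

Each $K(w)$ is convex. If $J(w)$ is empty, then $K(w)=X$. Otherwise $K(w)$ is nonempty by (5), applied to $b(x_w)$ frozen at time $\max J(w)$.

By continuous dependence, $\bar b_w(t)$ is jointly continuous and $\{(w,t):t\in J(w)\}$ is compact. Thus $\{w:w'\notin K(w)\}$ is the projection of a compact set, and is closed. Browder's theorem gives $w\in K(w)$.

*Step 3: safety.* Suppose $x_w$ first exits $\mathcal C$ at $t_*<T$. Until then, $\dot h\ge-ah+\sigma b^\top w-108\rho$.

Assume first that $t_*\in J(w)$. If $t_*=0$, then (2) gives $\dot h(0)>\sigma\gamma$, which rules out an exit. If $t_*>0$, then
$$e^{at_*}h(t_*)\ge t_*\big[\sigma\gamma-18\sigma(e^{6a}-1)-108\rho e^{6a}\big].$$

Assume next that $t_*\notin J(w)$. Since $\|b\|\ge1$ at $t_*$, we had $\|b\|=1-\delta$ at an earlier time. Lemma 1 gives $h\ge\delta/4$ at that time, so
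$$h(t_*)\ge e^{-6a}\delta/4-108\sigma-648\rho.$$

Both lower bounds are positive when $a$ and $\rho$ are below a constant depending only on $T$. This contradicts $h(t_*)=0$. ∎

The controller of Theorem 2 uses the model and need not be continuous.

**Remark 1** *(Persistence of the Obstruction):* The order $\omega_2$ is not merely an effect of starting on the boundary. For $T\ge2\pi$, take $b=\mathbf e(2\pi\theta/T)$ and $k=\rho b$ in (3). Every safe hold of length $T$ lowers $h$ by $\rho T$, so period $T$ fails from every initial state. •

### C. Nonuniform Sampling

We now allow holds of unequal lengths. Two lemmas limit what can be gained, and both are used again in Section IV.

**Lemma 3** *(Cost of a Varying Nominal Input):* $R_{\rm event}\ge\rho/5$.

*Proof.* Let $A=\max\{6,\rho\}$ and $\nu=\rho/(\sqrt2A)\le1$. In (3), take $b=\mathbf e(\nu\theta)$ and $k=\sqrt2A\,\mathbf e(\nu\theta-\pi/4)$. Over the first $s$ time units of a safe admissible hold, with $y=\nu s$,
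$$\Delta h\le s-\frac A\nu\,(y-\sin y+1-\cos y).$$
We have $1-\cos y\ge y^2/3$ for $0\le y\le\pi/2$, and $y-\sin y\ge y/3$ for $y\ge\pi/2$. Therefore
$$\Delta h\le\max\{s-\rho s^2/5,\ -s\}\le5/\rho-s.$$
Summing over holds gives $0\le h(t)\le5N(t)/\rho-t$. ∎

The next construction makes $b$ large during long holds but gives it zero mean. A constant input cannot exploit this extra authority, which nevertheless amplifies the hold error.

**Lemma 4** *(Limited Benefit of One Update):* Let $\rho\le1$, let $D$ be an odd positive integer, and set
$$V(h)=\frac1a\log\Big(1+\frac{ah}{\rho D^2}\Big).$$
For every schedule there is a planar system with $\Lambda=\sqrt2$ such that, if the schedule carries a safe admissible input, then
$$t\le(2\pi D+4V(4))\,N(t)\qquad\text{for all }t>0.\tag{6}$$
For $D=1$, the system is independent of the schedule and has $\Lambda=1$.

*Proof.* Cut each hold, starting at $t_i$, into *blocks* of length $2\pi D$ and a shorter *remainder*. Put $q(\theta)=\sqrt{D^2-1}\,\sin((\theta-t_i)/D)$ on the blocks and $q=0$ elsewhere. Take
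$$b=(\mathbf e(\theta),q(\theta)),\qquad k=\rho b,\qquad H=2D/a.$$
Then $1\le\|b\|\le D$. Since $q(t_i)=0$, admissible inputs satisfy $\|u\|\le2$. Hence $h$ never exceeds $H$, and
$$\dot h=-ah+b^\top u-\rho\|b\|^2.$$

Consider a block starting at time $s$. Since $D$ is odd, a shift by $\pi D$ reverses the sign of $b$. The input therefore cancels from the derivative of $S(r)=h(s+r)+h(s+r+\pi D)$:
$$S'=-aS-2\rho\|b(s+r)\|^2,\qquad0\le r\le\pi D.$$
It follows that
$$S(0)=e^{a\pi D}S(\pi D)+2\rho\int_0^{\pi D}e^{ar}\|b(s+r)\|^2\,dr.$$
On the middle half of $[0,\pi D]$ we have $2\|b\|^2\ge D^2$. Using $h\ge0$ and writing $E=e^{a\pi D/2}$, we obtain
$$h(s)\ge E\,h(s+2\pi D)+\rho D^2(E-1)/a.$$
Equivalently, $V(h)$ falls by at least $\pi D/2$, which is a quarter of the block length.

On a remainder, $q=0$. Since $\|\int_s^te^{-a(t-r)}\mathbf e(r)\,dr\|\le2$ for all $s\le t$, the value of $h$ rises by at most 4. The function $V$ is increasing and concave with $V(0)=0$, so $V(h)$ rises by at most $V(4)$.

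Completed blocks cover all but at most $2\pi DN(t)$ of $[0,t]$. At the last endpoint of a block or remainder in $[0,t]$, we therefore have
$$0\le V(h)\le N(t)V(4)-\tfrac14\big(t-2\pi DN(t)\big),$$
which is (6). ∎

**Theorem 3** *(Optimal Time-Triggered Rate):* For the class $\mathcal S$ defined by Assumptions 1–4,
$$\Omega_3/165\le R_{\rm time}\le8\,\Omega_3.$$
The upper bound is achieved with at most two hold lengths, by a controller that evaluates only $k$ and $b$ at the sampling instants.

*Proof. Upper bound.* If $\tau_3<4$, use Theorem 1 with period $1/(2+2\rho)$. Otherwise put $\tau=\tau_3/4\ge1$, so that
$$64\rho\tau^3e^{3a\tau}\le1.$$
Alternate holds of lengths $1/4$ and $\tau$. The rate is at most $2/\tau=8/\tau_3$. Let $\beta=\|b\|$ at the start of a cycle. In the short hold, push if $\beta\ge1/2$ and coast otherwise. In the long hold, always coast.

If $\beta\ge1/2$, then $\|b\|\le\beta+1/4+\tau\le4\beta\tau$ throughout the cycle. The push is safe by Lemma 2. During the long hold, (2) gives
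$$h\ge e^{-2a\tau}\beta/16-2\rho\tau^3\beta>0.$$

If $\beta<1/2$, then $\|b\|\le2\tau$, and the last term of (2) integrates to at most $2\rho\tau^3$ over the cycle. To reach the boundary, the trajectory must pass through $\|b\|=1/2$, where $h\ge1/8$ by Lemma 1. For the rest of the cycle,
$$h\ge e^{-2a\tau}/8-2\rho\tau^3>0.$$

*Lower bound.* If $\rho>1$, Lemma 3 suffices. Otherwise choose an odd $D$ with $\tau_3\le D\le3\max\{1,\tau_3\}$. Then $\rho D^3e^{3aD}\ge1$, so
$$V(4)\le a^{-1}\log(1+4aDe^{3aD})\le7D.$$
Given a universal schedule $(t_i)$, apply Lemma 4 to $(2t_i/3)$ and slow the resulting system down by $B_0=3/2>\sqrt2$. By (6), the rate of $(t_i)$ is at least
$$\frac2{3\cdot35D}\ge\frac{\min\{1,1/\tau_3\}}{160}.$$
Together with Lemma 3, this gives $165R_{\rm time}\ge\Omega_3$. ∎

## IV. Event-Triggered Safety

A fixed schedule must allow for $\|b\|$ growing unobserved during a long hold. This growth produces the third power of $\tau$ above. A trigger can detect it and respond with a push.

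### A. Triggering on Margin Relative to Authority

Suppose $\tau_2\ge8$, and set $\tau=\tau_2/8$ and $d=e^{a/4}\rho\tau^2$. Inspect the state at clock ticks spaced $1/4$ apart, and apply the first rule that is met:

1. If $\|b(x)\|\ge1/2$ and $h(x)\le d\,\|b(x)\|$, update and push.
2. If this is the first tick, the previous tick began a push, or the held input is older than $\tau-1/4$, update and coast.
3. Otherwise keep the input.

If $\tau_2<8$, use the controller of Theorem 1 with period $1/(2+2\rho)$ instead.

**Theorem 4** *(Rate of the Trigger Law):* Under Assumptions 1–4, this controller is admissible and safe from every $x(0)\in\mathcal C$. Its inter-event times are at least $1/(4\omega_1+4\omega_2)$, and its rate is at most $64\,\Omega_2$.

*Proof.* The case $\tau_2<8$ follows from Theorem 1. Otherwise $\tau\ge1$ and $64\rho\tau^2e^{2a\tau}\le1$. At each tick, write $\beta=\|b\|$ and $Y=\max\{h,d/2\}$.

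At the start of a push, $Y\le d\beta$. By Lemma 2, the push is safe and multiplies $Y$ by at least
$$\frac{e^{-a/4}}{16d}=\frac{e^{-a/2}}{16\rho\tau^2}\ge4e^{2a\tau-a/2}\ge e^{1+a\tau}.$$

Now consider a clock interval without a push. The input is a coast of age at most $\tau$. There are two cases.

- If $h<d/2$ at the start, then $\beta<1/2$, because Rule 1 was not met. Thus $\|b\|<1$ throughout, the boundary is not reached, and $Y$ does not decrease.
- If $h\ge d/2$ at the start, then $Y=h$ and $\beta\le Y/d$. Thus $\|b\|\le3Y/(2d)$ throughout, and (2) gives
$$h\ge Y\Big(e^{-a/4}-\frac{3\rho\tau}{8d}\Big)=Ye^{-a/4}\Big(1-\frac3{8\tau}\Big)\ge Ye^{-(a+3/\tau)/4}>0.$$

This proves safety. It also shows that $\log Y$ gains at least $1+a\tau$ per push, and otherwise loses at most $3(1+a\tau)/\tau$ per unit time.

Let $\lambda=\max\{1,\sup_{\mathcal C}\|b\|\}$. Initially $Y\ge d/2$, and $Y\le d\lambda$ at the start of each push. Hence at most $3t/\tau+\log(2\lambda)+1$ pushes begin in $[0,t]$. Each causes at most two updates. Updates caused by age are more than $3\tau/4$ apart. The rate is therefore at most
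$$\frac6\tau+\frac4{3\tau}<\frac{64}{\tau_2}.\qquad\blacksquare$$

The controller evaluates only $h$, $b$ and $k$, and needs no model of the drift. It saves updates rather than measurements, since it inspects the state at a rate of order $\omega_1+\omega_2$.

### B. Optimality of the Trigger Law

**Theorem 5** *(Optimal Event-Triggered Rate):* For the class $\mathcal S$ defined by Assumptions 1–4,
$$\Omega_2/280\le R_{\rm event}\le64\,\Omega_2.$$

*Proof.* Theorem 4 gives the upper bound. By Lemma 3, it suffices to prove
$$R_{\rm event}\ge\min\{1,1/\tau_2\}/272\qquad\text{for }\rho\le1.\tag{7}$$

For $a\ge1$, use Lemma 4 with $D=1$, whose system does not depend on the schedule. Since $1+y^2\le e^y$ for $y\ge0$,
$$V(4)=a^{-1}\log\big(1+4a\tau_2^2e^{2a\tau_2}\big)\le4\tau_2.$$
The rate is thus at least $1/(2\pi+16\tau_2)$, which gives (7).

For $a<1$, set $D=\max\{1,2\tau_2\}$ and consider
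$$\begin{aligned}\dot\theta&=1,\\\dot y&=-ay+u_3-\rho D\sin(\theta/D),\\\dot z&=-az+u_1\cos\theta+u_2\sin\theta,\end{aligned}\tag{8}$$
with $h=z-(y^2+z^2)/2$ and $k=(0,0,\rho D\sin(\theta/D))$. The safe set is the cylinder $y^2+(z-1)^2\le1$.

We first check the assumptions.

- The fields $f,g$ are Lipschitz, and $k$ is $\rho$-Lipschitz.
- We have $b=((1-z)\mathbf e(\theta),-y)$, so $\|b\|^2=1-2h$. On the convex set $\mathcal C$, the three partial derivatives of $b$ are orthogonal and have norm at most 1. Hence $b$ is 1-Lipschitz there.
- Under $k$, we have $\dot h=-ah+a(y^2+z^2)/2\ge-ah$.
- Since $\tau_2\le\rho^{-1/2}$, we have $\|k\|\le2$. For the states and inputs of Assumption 4, $\|(\dot y,\dot z)\|\le2+4+1$. So $B_0=8$ is a speed bound.

We claim that no constant input keeps (8) in $\mathcal C$ for time $17D$. Suppose one does, starting at $\theta=\theta_0$, and use $\theta$ as time. The sum $S(\theta)=z(\theta)+z(\theta+\pi)$ satisfies $S'=-aS$. Since $0\le z\le2$ on $\mathcal C$,
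$$y^2\le2z\le2S\le8e^{-a(\theta-\theta_0)},\qquad\theta_0\le\theta\le\theta_0+17D-\pi.$$

Let $I$ be the interval of length $2\pi D$ that starts at the first zero of $\sin(\theta/D)$ after $\theta_0+4D$. It lies in the range above, because $4+4\pi<17$ and $D\ge1$. Hence $|y|\le\sqrt8\,e^{-2aD}$ on $I$.

Multiply the equation for $y$ by $\sin(\theta/D)$ and integrate by parts over $I$. The constant $u_3$ and the boundary terms drop out, leaving
$$\pi\rho D^2=\Big|\int_Iy\Big(a\sin\frac\theta D-\frac1D\cos\frac\theta D\Big)d\theta\Big|\le4(1+aD)\sqrt8\,e^{-2aD}\le4\sqrt8\,e^{-aD}.$$
On the other hand, $\rho D^2e^{aD}\ge4\rho\tau_2^2e^{2a\tau_2}=4$. Together these give $\pi\le\sqrt8$, a contradiction.

After the slowdown, every safe hold is shorter than $136D$, which proves (7). ∎

## V. Application to Weak Control Authority

Let $\mu\to0$ with $L,M,\alpha,B,\eta$ fixed. Then $\omega_2\to\infty$ and $\alpha\tau_p\to0$, so $\Omega_p\sim\omega_1^{1/p}\omega_2^{1-1/p}$. Theorems 1–5 give the following result.

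**Corollary 1** *(Three Orders of Growth):* For the class $\mathcal S$, as $\mu\to0$ with the other constants fixed,
$$R_{\rm per}\sim\frac{BM}{(\pi+2)\mu},\qquad R_{\rm time}\asymp B\Big(\frac{LM^2}{\eta\mu^2}\Big)^{1/3},\qquad R_{\rm event}\asymp B\Big(\frac{LM}{\eta\mu}\Big)^{1/2}.$$

The first and third lower bounds come from (4) and (8), so they hold even for held inputs of unrestricted size. Example (4) also limits the first hold of any safe controller. No trigger can therefore guarantee a minimum inter-event time above $(\pi+2)/\omega_2$ on $\mathcal S$. The unbounded advantage of event triggering appears only in the long-run rate.

Finally, consider the design of [1, Thm. 5]. It holds $k+b/\varepsilon$ until $\dot h+\alpha'(h)=0$, where $\alpha'$ is an extended class-$\mathcal K$ function.

**Proposition 1** *(Triggering on the Barrier Derivative):* For every $\varepsilon>0$ and every such $\alpha'$, the worst-case rate of this design over $\mathcal S$ is at least $\omega_2/\pi$.

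*Proof.* Take (3) with $b=\mathbf e(\theta)$ and $k=0$, so that $\dot h=\cos(t-t_i)/\varepsilon$. At every update, $\alpha'(h(t_i))\le1/\varepsilon$. This holds initially because $h=0$, and later by the trigger equation.

If a hold lasted until $t_i+\pi$, then at that time $h=h(t_i)$ and $\dot h=-1/\varepsilon$, so $\dot h+\alpha'(h)\le0$. This quantity was positive at $t_i$, so the trigger fires by time $t_i+\pi$. ∎

When the authority is weak, this trigger therefore has no better worst-case order than periodic sampling. Even the fixed schedule of Theorem 3 improves on it by an unbounded factor.

## VI. Conclusion

We have determined, up to absolute factors, the worst-case update rates of violation-free sample-and-hold safety under Assumptions 1–4. The periodic guarantee of [1] has the right order, and for weak control authority its best improvement is the factor $\pi+2$. Nonuniform schedules and event triggering each change the order, and our lower bounds show that neither can change it further.

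These statements concern the worst case over a class, and an individual system may need far fewer updates. Our examples use at most three states and three inputs and have unbounded safe sets, as [1] permits. We have not determined the rates for the single-input subclass or under measurement errors.
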